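# Satisficing Crowds: A Jury Theorem for Blind Search in Changing Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

A satisficer generally fails to optimize, and in a changing environment she can do worse than a coin toss. This paper shows that a vote can repair both defects. Let $n$ identical agents satisfice independently among $m$ actions, each searching blindly with probability $\theta$ when dissatisfied. For every exogenous sequence of payoff distributions, the long-run failure rate of their plurality choice exceeds that of the best fixed action by at most a constant times $\min\{1,\sqrt{\ln m}\,(\sqrt{m/n}+\theta\sqrt{n/m})\}$. This is the exact order of the worst case. The result also characterizes the heuristic. Among memoryless rules with finitely many payoffs and all actions reachable, only satisficing with blind search makes large, inertial crowds asymptotically optimal in this sense. Finally, suitably designed organizations of satisficers, deciding by random committees, reach approximate correlated equilibrium in empirical frequencies in every finite game.

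**KEYWORDS:** satisficing, bounded rationality, jury theorem, nonstationarity, regret

## I. Introduction

Simon (1955) argued that people keep an option while it is good enough and search when it is not. He also held that an organization can be more rational than its members (Simon 1947). Later writers added the conjecture that simple heuristics prove their worth when the environment changes (Gigerenzer 2001). Bendor, Kumar and Siegel (2009), henceforth BKS, formalized the first idea and used it to test the third. Their verdict was mixed. In stationary bandit problems a satisficer uses better actions more often, but generally does not settle on the best. When the environment switches rapidly between two states, she picks the wrong action more than half the time.

This paper shows that Simon's second idea can rescue the conjecture. Take a crowd of identical satisficers who search blindly, and in each period adopt the action that most of them currently hold. The members keep no records and do not imitate one another. Yet if they are numerous and inertial enough, the adopted actions do nearly as well as the best action in hindsight, over every long stretch of time and for *every* exogenous sequence of payoff distributions. The worst-case shortfall is determined up to a universal constant for all crowd sizes, numbers of actions and degrees of inertia.

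The converse is equally informative. Suppose we ask which memoryless rules make a crowd an expected-utility maximizer in this sense. With finitely many payoffs and all actions reachable, the only answer is to satisfice, against a possibly random aspiration level, and to search blindly. Simon's heuristic can thus be derived from a requirement of collective optimality.

The closest antecedents concern fixed environments. Smallwood and Conlisk (1979) and BKS relate an option's popularity to its failure rate. Jury theorems (Condorcet 1785; List and Goodin 2001) show that a large plurality is right if each voter is more likely to choose the right option than any other. In a changing environment satisficers need not meet that condition, either date by date or on average. Schlag (1998) and Börgers, Morales and Sarin (2004) derive simple rules from performance requirements. Section V follows their method with a different requirement.

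A second literature studies crowds that imitate. Celis, Krafft and Vishnoi (2017) bound the regret of memoryless imitators under stationary payoffs. Lazarsfeld and Alistarh (2023) allow arbitrary payoff sequences and obtain regret of order $\sqrt{T\ln m}$ over $T$ periods, provided the population is exponentially large in $T$. Here $mT$ satisficers attain that rate, and a crowd of fixed size has a guarantee at every horizon. The models differ in how information is shared: their agents sample a neighbor, whereas these hold a vote.

The criterion of regret is due to Hannan (1957), as is the idea that noise makes it safe to follow a leader. Devroye, Lugosi and Neu (2013) control regret through the probability of a close race, a device also used below. The flow of dissatisfied agents resembles the sharing step of Herbster and Warmuth (1998), but their algorithms also reweight the actions exponentially. Satisficers do not.

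Section II states the assumptions. Section III finds out when a single satisficer is robust to change (Proposition 1). Section IV gives the jury theorem (Proposition 2) and Section V its converse (Proposition 3). Section VI treats endogenous aspirations and games (Propositions 4 and 5). Section VII concludes. Proofs are in the appendix.

## II. General Assumptions

Agents choose among $m\ge2$ actions in periods $t=1,2,\dots$. A payoff below the agent's aspiration level is a *failure*. Satisficing is defined as in BKS.

**(A1):** An agent who does not fail keeps her action. An agent who fails searches with probability $\theta\in(0,1]$ and otherwise keeps her action. Search leads from action $k$ to action $l$ with probability $q_{k,l}$, where $Q=(q_{k,l})$ is an irreducible stochastic matrix.

**Definition 1:** Search is **balanced** if $Q$ is doubly stochastic, **symmetric** if $q_{k,l}=q_{l,k}$ for all $k,l$, and **blind** if $q_{k,l}=1/m$ for all $k,l$.

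Each property implies the one before it. The unbiased search of BKS is balanced. Their version of blind search excludes the current action, which amounts to rescaling $\theta$.

The following assumptions apply until Section VI.

- *Identical Agents:* All agents use the same rule. Their aspiration level is either a common constant or is drawn afresh each period from a common distribution.
- *Exogenous Environment:* Action $k$ fails in period $t$ with probability $f_{k,t}$. The sequence of vectors $f_t\in[0,1]^m$ is arbitrary, but does not respond to the agents.
- *Independence:* Given this sequence, agents fail and search independently. Their initial actions are independent draws from a common distribution. The start is **neutral** if that distribution is uniform.

Hence the agents' actions in period $t$ are independent draws from one distribution, denoted $p_t$.

Two comments will clarify the scope of the model. First, it covers random environments and common shocks, since one can condition on their realized path. Second, failure rates can represent expected utility. If aspirations have distribution function $u$, an action with random payoff $\pi$ fails with probability $1-Eu(\pi)$. For example, if payoffs lie in $[0,1]$ and aspirations are uniform on that interval, then minimizing failures means maximizing expected payoff.

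## III. A Single Satisficer in a Changing Environment

Suppose for a moment that failure probabilities are positive and constant and that search is balanced. In the limit the agent uses action $k$ with probability proportional to $1/f_k$, as in Proposition 3 of BKS. Her failure rate is therefore the harmonic mean of the $f_k$. How much worse can she do when the environment moves?

Let $L_T$ be her expected failure rate over the first $T$ periods. Let $F_{k,T}$ be the average of $f_{k,t}$ over those periods, and let $H_T$ be the harmonic mean of $F_{1,T},\dots,F_{m,T}$, taken to be zero if one of them is zero.

**Proposition 1:** Suppose the agent satisfices via (A1) and search is balanced.

- **(i)** If search is symmetric and $\theta<1$, then in every exogenous environment
$$L_T\le \frac{H_T}{1-\theta}+O(1/T),$$
where the implied constant depends only on $Q$ and $\theta$.
- **(ii)** If search is not symmetric, there is an $\eta>0$ such that, for every sufficiently small $\theta$, some exogenous environment gives $L_T\ge\frac1m\sum_kF_{k,T}+\eta$ for all large $T$ from a neutral start.

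For an inertial agent who searches symmetrically, then, the stationary environment is essentially the worst one with given average failure rates. A harmonic mean never exceeds an arithmetic mean, so she can lose to random choice by at most the factor $1/(1-\theta)$. Inertia cures the weakness that BKS found.

Part (ii) shows that the cure requires symmetry. An agent who tries three actions in rotation has the same stationary behavior as a blind searcher. But a suitable cycle in the environment makes her worse than random choice, by a margin that inertia does not remove.

Even with symmetric search she is only pretty good. The harmonic mean can be almost $m$ times the best action's failure rate.

## IV. A Crowd of Satisficers in a Changing Environment

Now let $n$ agents satisfice side by side. At the start of period $t$ each votes for the action she holds. The crowd's decision $\alpha_t$ is the action with the most votes, ties being broken uniformly at random. Each agent then tries her own action and applies (A1).

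**Definition 2:** The crowd's **regret** over a set $I$ of consecutive periods is
$$\sum_{t\in I}E f_{\alpha_t,t}-\min_j\sum_{t\in I}f_{j,t}.$$
Its **long-run regret** is the limit superior of $1/T$ times its regret over the first $T$ periods.

The usual argument for a jury theorem is unavailable. Just after a change, the action that a voter most probably holds may be the worst. Nor need she favor the better action on average. Suppose two actions fail with probabilities $(0.1,\,0.01)$ for two thirds of the time and $(0.4,\,1)$ for the rest, in long spells. The first has the better record, $0.20$ against $0.34$, but a satisficer holds it only about 30 percent of the time.

Nevertheless the vote works. Its performance is governed by the number
$$\gamma=\sqrt{\ln m}\left(\sqrt{\frac mn}+\theta\sqrt{\frac nm}\right).$$

**Proposition 2:** Suppose $n$ identical, independent agents satisfice via (A1) with blind search. There is a universal constant $c>0$ such that the following hold for all $m$, $n$ and $\theta$.

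- **(i)** In every exogenous environment, the crowd's regret over any $T$ consecutive periods is at most $260\gamma T+2m/\theta$. From a neutral start, its regret over the first $T$ periods is at most $260\gamma T+4\gamma/\theta$.
- **(ii)** In some exogenous environment the long-run regret is at least $c\min\{1,\gamma\}$.
- **(iii)** Replace plurality by any fixed, possibly random, function of the agents' current actions. In some stationary environment the long-run regret is at least $c\min\{1,\sqrt{m\ln m/n}\}$.

The idea behind (i) is easiest to see informally, with an infinite crowd in continuous time. Action $k$ loses users at rate $f_kp_k$. Because search is blind, every action gains users at the same rate $\rho$. Thus $\dot p_k=\rho-f_kp_k$, or
$$f_k=\frac{\rho}{p_k}-\frac{d}{dt}\ln p_k .$$
The leading share $p^*$ does not jump when the lead changes hands, so the leader's failure rate $f^*$ obeys the same equation with $p^*$ in place of $p_k$. Since $p^*\ge p_j$,
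$$f^*-f_j\le-\frac{d}{dt}\ln\frac{p^*}{p_j}.$$
The leader can do worse than action $j$ only by using up its lead over $j$, and that lead had to be earned by doing better earlier. The work in the proof lies in handling a finite crowd and discrete time, which produce the two terms of $\gamma$.

The proposition has several consequences.

*Change does not call for a larger crowd.* If $\theta\le m/n$, then a crowd of order $m\ln m/\eta^2$ holds long-run regret below $\eta$ in all exogenous environments. By (iii), for small $\eta$ that many agents are needed even in stationary environments, however their votes are counted.

*A crowd can be too large.* For given $\theta$, the worst case is smallest in order of magnitude at $n\approx m/\theta$, where $\gamma\approx2\sqrt{\theta\ln m}$. A much larger crowd reliably follows the latest fluctuation, and an alternating environment punishes it. Some noise in the vote is protective.

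*The crowd tracks change.* Part (i) applies to every stretch of time. Hence the crowd's shortfall against any plan that switches actions $S$ times is at most $260\gamma T+2m(S+1)/\theta$.

*Sophistication would add little in the worst case.* With a neutral start, $n=mT$ and $\theta=1/T$, regret over $T$ periods is at most $528\sqrt{T\ln m}$. For large $T$ this order cannot be improved even by a planner who observes and remembers every action's payoff (Cesa-Bianchi and Lugosi 2006, ch. 3).

The members themselves can share in this performance. Let each toss her $\theta$-coin *before* acting. She then needs to try her own action only when the coin permits search, and can follow the crowd's decision otherwise. The votes have the same distribution as before, and her own failure rate is within $\theta$ of the crowd's.

## V. Other Heuristics

Perhaps any reasonable rule would do as well once its errors were averaged out. This section shows that among memoryless rules the opposite is true.

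Let $\Pi$ be a finite set of payoffs, and let $u$ be a nondecreasing utility function on $\Pi$ with minimum 0 and maximum 1. An environment now specifies a lottery on $\Pi$ for every action and period. Regret is measured in expected utility, and the start is neutral.

A **memoryless rule** is a family of stochastic matrices $(P^z)_{z\in\Pi}$ whose sum is irreducible. In each period an agent reconsiders with probability $\theta$. If she does, having used action $k$ and received $z$, she moves to $l$ with probability $P^z_{k,l}$. Nothing here presupposes aspirations. The payoff may affect where she goes, and she may leave after a good payoff.

**Definition 3:** A memoryless rule is **collectively optimal** on a class of environments if, along some sequence with $n\to\infty$ and $\theta\to0$, the supremum over that class of the plurality's long-run regret tends to zero.

**Proposition 3:**

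- **(i)** A memoryless rule is collectively optimal on stationary environments if and only if
$$P^z=\kappa u(z)I+(1-\kappa u(z))Q\quad\text{for all }z\in\Pi, \tag{1}$$
for some $\kappa\in(0,1]$ and some balanced search matrix $Q$.
- **(ii)** It is collectively optimal on all exogenous environments if and only if, in addition, the off-diagonal entries of $Q$ are all equal.

Equation (1) is exactly (A1) with a random aspiration level $a$ satisfying $\Pr(a\le z)=\kappa u(z)$. The fixed aspiration level of BKS is the case in which $\kappa=1$ and $u$ takes only the values 0 and 1. The condition in (ii) says that search is blind, up to a rescaling of $\theta$.

Propositions 1 and 3 thus give each kind of search in Definition 1 its own role. Balance makes the crowd optimal in a fixed world. Symmetry makes the individual robust in a changing one. Blindness makes the crowd optimal in a changing one. For example, a random walk on a circle of four or more actions passes the first two tests and fails the third. Under local search an action can become popular merely because its neighbors are failing, and a changing environment can keep misleading the vote in this way.

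## VI. Endogenous Aspirations and Games

So far failure probabilities have not responded to the agents. This excludes aspirations that adapt to experience, and it excludes opponents. Both can be admitted if the voters are drawn afresh each period.

Consider a population of $N$ satisficers. In each period a **committee** of $n$ is drawn from it uniformly with replacement, and $\alpha_t$ is the committee's plurality choice.

**(A2):** In period $t$ each member has a failure probability, which may depend on the whole history, on all members' current actions and on outside random events. Given the history and these probabilities, the committee draw, the tie-break and the members' failures and searches are independent, and the first two remain uniform.

Let $f_{k,t}$ now be the average failure probability of the members who hold action $k$. If nobody holds $k$, it may be any number in $[0,1]$ determined along with the others.

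**Proposition 4:** Suppose members satisfice via (A1) with blind search and a common $\theta$, and that (A2) holds. If $N$ exceeds a threshold depending only on $m$, $n$ and $\theta$, then with probability one
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T(f_{\alpha_t,t}-f_{j,t})\le261\gamma\quad\text{for every action }j.$$

Members may have different tastes, and their aspirations may adjust forever by any rules at all. The committee's choices still disappoint their users at most slightly more often than any fixed action disappoints its users.

Now let the decision maker be player $i$ in a repeated finite game with simultaneous moves and utilities $u_i\in[0,1]$. An **organization** consists of $J$ divisions, each a population of $N$ satisficers who search blindly. Division $d$ has search probability $\theta_d$. In each period one division is picked uniformly at random, and a committee drawn from it chooses the action $\alpha_{i,t}$.

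In every division, members holding action $k$ fail independently with probability $1-u_i(k,\alpha_{-i,t})$. One may think of each member as testing her action on a small scale against the other players' current choices, with an aspiration level that is uniform on $[0,1]$.

**Proposition 5:** For every $m\ge2$ and $\eta\in(0,1)$ there are $J,N,n,\theta_1,\dots,\theta_J$ with the following property. In every such game in which the organization has $m$ actions, and whatever the other players' strategies, with probability one
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\big[u_i(\sigma(\alpha_{i,t}),\alpha_{-i,t})-u_i(\alpha_{i,t},\alpha_{-i,t})\big]\le\eta$$
for every map $\sigma$ from actions to actions. If all players are such organizations, then with probability one every limit point of the empirical distribution of play is an $\eta$-correlated equilibrium.

BKS found a tendency toward Nash outcomes in symmetric $2\times2$ games and showed that it can fail in asymmetric ones. Proposition 5 obtains a weaker form of equilibrium with no restriction on the finite game. In contrast to the procedure of Hart and Mas-Colell (2000), nobody computes a regret. The key is diversity of inertia: each division does nearly as well as any relabeling of the next slower division's choices. This use of separated time scales comes from Dagan et al. (2024) and Peng and Rubinstein (2024). What is added here is that satisficers can implement it.

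## VII. Conclusion

Satisficing looks crude because the agent retains only her current action. But a crowd of satisficers stores the actions' records in their popularity, and when search is blind a plurality vote reads those records correctly. With enough members and enough inertia, the crowd's regret is small in every exogenous environment. Within the class studied in Section V, no other rule achieves this.

**Some Limits of the Analysis**

The constants have not been optimized, so the upper bounds are informative only for large crowds. Voters within one body share a search probability, and they must sometimes try the actions they favor. An electorate that experiences only the winning policy is not covered. With private, evolving aspirations, Proposition 4 concerns dissatisfaction rather than payoffs. Finally, the time scales in Proposition 5 grow geometrically across divisions, so that result says nothing about behavior at modest horizons.

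## Appendix

**Notation.** Write $\mathbf 1$ for the vector of ones, $e_k$ for the $k$th unit vector, and $\circ$ for the coordinatewise product. Let $V=\{v:\sum_kv_k=0\}$ and $A=I-Q^\top$. Then (A1) gives
$$p_{t+1}=p_t-\theta A(f_t\circ p_t). \tag{2}$$
If search is balanced, $A$ has range $V$ and its kernel is spanned by $\mathbf 1$. Let $G$ be its inverse on $V$, so that $GAy$ is the orthogonal projection of $y$ on $V$.

The first lemma supplies the bad environments for Propositions 1 and 3.

**Lemma 1:** Let search be balanced, the start neutral, and $f^0\in(0,1)$. Let $x:\mathbb R\to V$ be continuous, piecewise linear and periodic, with $x(0)=0$. Put $x_t=x(\theta(t-1))$ and
$$f_{k,t}=\frac{f^0-\delta\,[G(x_{t+1}-x_t)]_k/\theta}{1+\delta x_{k,t}}.$$
Then $f_{k,t}=f^0+O(\delta)$ uniformly in $t$ and $\theta$, so this is an environment for small $\delta>0$. In it, $p_t=(\mathbf 1+\delta x_t)/m$ and $p_t\cdot f_t=f^0$ for all $t$.

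*Proof.* The first claim holds because $x$ is bounded and Lipschitz. If $p_t$ has the stated form, then $f_t\circ p_t=[f^0\mathbf 1-\delta G(x_{t+1}-x_t)/\theta]/m$. Its coordinates sum to $f^0$, and (2) gives the stated form for $p_{t+1}$. QED.

Time averages in this environment are Riemann sums of mesh $\theta$. As $\theta\to0$, their upper and lower long-run limits therefore approach averages over one period of $x$, computed with
$$f_k(\tau)=\frac{f^0-\delta(G\dot x)_k}{1+\delta x_k}=f^0-\delta\big[(G\dot x)_k+f^0x_k\big]+\delta^2\big[x_k(G\dot x)_k+f^0x_k^2\big]+O(\delta^3). \tag{3}$$
The terms of first order sum to zero over $k$.

**Proof of Proposition 1**

**(i)** Put $y_t=f_t\circ p_t$, $d_t=p_t-\mathbf 1/m$ and $s_t=\sum_kf_{k,t}p_{k,t}^2$. Let "av" denote the average over $t\le T$. Applying $G$ to $d_{t+1}-d_t=-\theta Ay_t$ and summing gives
$$\operatorname{av}y_{k,t}=L_T/m+O(1/T)\quad\text{for each }k.$$
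Since $Q$ is symmetric, so is $G$, and $y_t\cdot Ay_t\le2|y_t|^2\le2s_t$. Hence
$$d_{t+1}\cdot Gd_{t+1}-d_t\cdot Gd_t=-2\theta\,d_t\cdot y_t+\theta^2y_t\cdot Ay_t\le2\theta\Big[\frac{p_t\cdot f_t}{m}-(1-\theta)s_t\Big].$$
Summing gives $(1-\theta)\operatorname{av}s_t\le L_T/m+O(1/T)$.

Take any probability vector $v$ and put $\lambda_k=v_k/(1-\theta)$. Sum the inequality $2\lambda_kf_{k,t}p_{k,t}\le f_{k,t}p_{k,t}^2+\lambda_k^2f_{k,t}$ over $k$ and average over $t$. The two estimates yield
$$\frac{2L_T}{m(1-\theta)}\le\frac{L_T}{m(1-\theta)}+\frac{\sum_kv_k^2F_{k,T}}{(1-\theta)^2}+O(1/T),$$
uniformly in $v$. The minimum of $m\sum_kv_k^2F_{k,T}$ over $v$ is $H_T$, which proves (i).

**(ii)** Now $G$ is not symmetric, so there are $a,b\in V$ with $a\cdot Gb<b\cdot Ga$. Let $x$ traverse the triangle $0\to a\to b\to0$ with period $\ell$. Direct integration gives
$$\int_0^\ell x\cdot G\dot x\,d\tau=\tfrac12(a\cdot Gb-b\cdot Ga)<0,$$
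whatever $\ell$ is. Take $f^0=1/2$ and fix $\ell$ so small that $\int_0^\ell(x\cdot G\dot x+f^0|x|^2)\,d\tau<0$. By (3), for a small fixed $\delta$ the average of $\frac1m\sum_kf_k(\tau)$ is $f^0-2\eta$ for some $\eta>0$. By Lemma 1, $L_T=f^0$. The claim follows for all small $\theta$. QED.

**Proof of Proposition 2**

Put $\varepsilon=\sqrt{m\ln m/n}$, so that $\gamma=\varepsilon+\varepsilon\theta n/m$. For a vector $X$ of vote counts, let $M=\max_kX_k$ and let $D_k=X_k-\max_{l\ne k}X_l$ be the margin of action $k$.

**Lemma 2:** Suppose $\varepsilon\le1/100$, and let $X$ count $K\in\{n-1,n\}$ independent votes drawn from any distribution $p$. Then for each $k$,
$$\Pr(D_k\in\{-1,0\})\le50\varepsilon\,[\Pr(D_k\ge1)+1/m].$$
Consequently $\sum_k\Pr(D_k\in\{-1,0\})\le100\varepsilon$.

*Proof.* Put $q=p_k$. If $q$ is 0 or 1 the left side is zero, so assume $0<q<1$. Generate the votes from a binomial $(K,q)$ variable $X_k$ and an independent list of votes for the other actions, of which the first $K-X_k$ are used. Condition on the list.

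The margin $D_k$ rises by at least one with each unit of $X_k$. So at most two values $x$ of $X_k$ give $D_k\in\{-1,0\}$, and for each of them $X_k\ge x+2$ implies $D_k\ge1$. Such an $x$ satisfies $K/m-1\le x\le K/2$. In particular $x\ge n/(2m)$, and so $\varepsilon^2x\ge\frac12\ln m\ge\frac13$. Writing $b$ for the binomial probability function, it suffices to show that
$$b(x)\le25\varepsilon\,[\Pr(X_k\ge x+2)+1/m].$$

Suppose first that $Kq\le(1-2\varepsilon)x$. With $a=x/K$,
$$b(x)=\binom Kxa^x(1-a)^{K-x}\exp\Big(-K\int_q^a\frac{a-s}{s(1-s)}\,ds\Big).$$
By Stirling's bounds, the factor before the exponential is at most $\sqrt{K/(2\pi x(K-x))}\le1/\sqrt{\pi x}\le\varepsilon$. Also, $K$ times the integral is at least $(x-Kq)^2/(2x)\ge2\varepsilon^2x\ge\ln m$. Thus $b(x)\le\varepsilon/m$.

Suppose instead that $Kq>(1-2\varepsilon)x$. Let $r=\lceil1/\varepsilon\rceil$, so that $r+1\le2/\varepsilon\le6\varepsilon x$. For $x\le y\le x+r$, using $K-x\ge x$,
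$$\frac{b(y+1)}{b(y)}=\frac{Kq}{y+1}\cdot\frac{K-y}{K-Kq}\ge\frac{1-2\varepsilon}{1+6\varepsilon}\cdot\frac{1-6\varepsilon}{1+2\varepsilon}\ge1-16\varepsilon .$$
Hence $\Pr(X_k\ge x+2)\ge b(x)\sum_{i=2}^{r+1}(1-16\varepsilon)^i\ge b(x)/(25\varepsilon)$.

The last claim of the lemma follows because the events $\{D_k\ge1\}$ are disjoint. QED.

Let $w(p)$ be the distribution of the plurality choice among $n$ independent votes drawn from $p$. Given $f\in[0,1]^m$, write $\bar f=p\cdot f$. Under blind search, (2) takes $p$ to $p^+=p+\Delta$, where $\Delta_k=\theta(\bar f/m-f_kp_k)$. The next lemma is the core of the paper.

**Lemma 3:** Suppose $\gamma\le1/100$. There are Lipschitz functions $\Psi_1,\dots,\Psi_m$ on the simplex, with $0\le\Psi_j\le2m/\theta$ and $\Psi_j(\mathbf 1/m)\le4\gamma/\theta$, such that for all $p$, $f$ and $j$,
$$w(p)\cdot f-f_j\le260\gamma+\Psi_j(p)-\Psi_j(p^+). \tag{4}$$

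*Proof.* We have $\varepsilon\le\gamma$ and $n\varepsilon\le m\gamma/\theta$. Also $\theta\le\gamma$, because $\varepsilon n/m=(\ln m)/\varepsilon\ge1$.

Let $h(r)=\sum_{i=1}^r1/i$. Let $\psi(s)=\ln(ms)$ for $s\ge1/m$ and $\psi(s)=ms-1$ for $s\le1/m$, so that $\psi'(s)=\min\{m,1/s\}$. With $X$ counting $n$ votes from $p$, define
$$\Phi(p)=Eh(M)-h(n)+\ln m,\qquad\Lambda(p)=\frac{EM}{n}-\frac1m,$$
$$\Psi_j(p)=\frac{\Phi(p)-\psi(p_j)}{\theta}+50n\varepsilon\Lambda(p).$$
These functions are Lipschitz, since $\Phi$ and $\Lambda$ are polynomials. We will use the fact that, for $B$ binomial $(n-1,q)$ with $q>0$,
$$E\frac{n}{B+1}=\frac{1-(1-q)^n}{q}\le\frac1q. \tag{5}$$

*Step 1: bounds on $\Psi_j$.* The left side of (5) is the derivative of $Eh(X_k)$ with respect to $q=p_k$. Integrating from $p_k$ to 1 gives $Eh(X_k)\ge h(n)+\ln p_k$. Hence $\Phi(p)\ge\ln(m\max_kp_k)\ge\psi(p_j)$. Since also $\Phi\le\ln m$, $\psi\ge-1$ and $0\le\Lambda\le1$, we get
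$$0\le\Psi_j\le(1+\ln m+50m\gamma)/\theta\le2m/\theta.$$

At $p=\mathbf 1/m$, Jensen's inequality gives
$$\varepsilon EM\le\ln\sum_kEe^{\varepsilon X_k}\le\ln m+\frac nm(e^\varepsilon-1),$$
so $EM\le(1+2\varepsilon)n/m$. Because $h(n)-h(M)\ge\ln\frac{n+1}{M+1}$, it follows that $\Phi\le\ln[m(EM+1)/n]\le3\varepsilon$. Also $\Lambda\le2\varepsilon/m$. Thus $\Psi_j(\mathbf 1/m)\le(3\varepsilon+100\varepsilon\gamma)/\theta\le4\gamma/\theta$.

*Step 2: interpolation.* Put $p(\tau)=p+\tau\Delta$ for $0\le\tau\le1$. Let $X$ count $n$ votes from $p(\tau)$. Let $X'$ count $n-1$ such votes, with maximum $M'$ and margins $D'_k$. For any function $g$ of the counts, the product rule and $\sum_k\Delta_k=0$ give
$$\frac{d}{d\tau}Eg(X)=n\sum_k\Delta_k\,E[g(X'+e_k)-g(X')]. \tag{6}$$
Define the following functions of $\tau$:
$$a_k=\Pr(D'_k\ge0),\qquad c_k=\Pr(D'_k\in\{-1,0\}),\qquad\phi_k=E\Big[\frac{n}{M'+1};\,D'_k\ge0\Big].$$
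By (6), $d\Phi/d\tau=\sum_k\Delta_k\phi_k$ and $d\Lambda/d\tau=\sum_k\Delta_ka_k$. By Lemma 2,
$$c_k\le50\varepsilon(a_k+1/m),\qquad\sum_kc_k\le100\varepsilon,\qquad\sum_ka_k\le1+\sum_kc_k\le2. \tag{7}$$

Two facts about $\phi_k$ are needed. First, for any count vector $\nu$ of $n-1$ votes,
$$\Pr(X=\nu+e_k)=\frac{np_k(\tau)}{\nu_k+1}\Pr(X'=\nu).$$
Summing over those $\nu$ in which $k$ has nonnegative margin gives
$$\Pr(D_k\ge1)=p_k(\tau)\phi_k. \tag{8}$$
Second, $n/(M'+1)\le m$ and $M'\ge X'_j$, so (5) gives $E[n/(M'+1)]\le\psi'(p_j(\tau))$. The number of actions with $D'_k\ge0$ is at most one plus the number with $D'_k=0$. Therefore
$$\sum_k\phi_k\le\psi'(p_j(\tau))+100\varepsilon m\le2m. \tag{9}$$

*Step 3: failures of an outright winner.* Let $\Gamma(\tau)=\sum_kf_k\Pr(D_k\ge1)$. We have
$$\frac1\theta\frac{d}{d\tau}\big[\Phi-\psi(p_j(\tau))\big]=\frac{\bar f}{m}\Big[\sum_k\phi_k-\psi'(p_j(\tau))\Big]-\sum_kf_kp_k\phi_k+f_jp_j\psi'(p_j(\tau)).$$
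The first term is at most $100\varepsilon$ by (9). Since $p_k\ge p_k(\tau)-\theta/m$, (8) and (9) give $\sum_kf_kp_k\phi_k\ge\Gamma(\tau)-2\theta$. Since $p_j(\tau)\ge(1-\theta)p_j$, the last term is at most $f_j+2\theta$. Hence
$$\Gamma(\tau)-f_j\le100\varepsilon+4\theta-\frac1\theta\frac{d}{d\tau}\big[\Phi-\psi(p_j(\tau))\big]. \tag{10}$$

*Step 4: change within the period.* Apply (6) to the function that equals $f_k$ when $k$ wins outright and zero when there is a tie. An extra vote for $k$ changes this function by at most one, and only if $D'_k\in\{-1,0\}$. So by (7),
$$\Big|\frac{d\Gamma}{d\tau}\Big|\le n\theta\sum_k\Big(\frac1m+f_kp_k\Big)c_k\le50n\theta\varepsilon\Big[\frac3m+\sum_kf_kp_ka_k\Big].$$
Also by (7), $d\Lambda/d\tau\le\theta[2/m-\sum_kf_kp_ka_k]$. Together these give
$$\Big|\frac{d\Gamma}{d\tau}\Big|\le\frac{250\,\varepsilon\theta n}{m}-50n\varepsilon\frac{d\Lambda}{d\tau}. \tag{11}$$

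Finally, a tie has probability at most $100\varepsilon$ by Lemma 2, so
$$w(p)\cdot f\le100\varepsilon+\Gamma(0)\le100\varepsilon+\int_0^1\Gamma\,d\tau+\int_0^1\Big|\frac{d\Gamma}{d\tau}\Big|\,d\tau.$$
Insert (10) and (11). Since $200\varepsilon+250\varepsilon\theta n/m+4\theta\le260\gamma$, we obtain (4). QED.

**(i)** If $\gamma>1/100$ both bounds exceed $T$. Otherwise, note that $Ef_{\alpha_t,t}=w(p_t)\cdot f_t$, sum (4) over the periods in question, and use the bounds on $\Psi_j$.

Part (iii) is used for (ii), so it comes next.

**(iii)** Put $\delta=\frac12\min\{1,\varepsilon\}$. In environment $j$, action $j$ fails with probability $1/(1+\delta)$ and the others always fail. Then $p_t$ converges to $p^j=(\mathbf 1+\delta e_j)/(m+\delta)$.

Let $E_0$ denote expectation under $n$ uniform votes, and let $R_j$ be the likelihood ratio of $n$ votes from $p^j$ against them. Then
$$E_0R_j^2=\Big(1+\frac{(m-1)\delta^2}{(m+\delta)^2}\Big)^n\le e^{n\delta^2/m}\le\sqrt m.$$
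Let $g_j$ be the probability that the rule selects $j$, given the votes. By Cauchy–Schwarz,
$$\sum_jE_0[R_jg_j]\le\Big(\sum_jE_0R_j^2\Big)^{1/2}\Big(\sum_jE_0g_j^2\Big)^{1/2}\le m^{3/4}.$$
So in some environment $j$, the limiting probability of selecting $j$ is at most $m^{-1/4}<0.85$. Each mistake costs $\delta/(1+\delta)$, which proves (iii).

**(ii)** By (iii) we may assume that $\varepsilon$ is below a small universal constant. It then suffices to obtain long-run regret of order $\min\{1,\theta\sqrt{n\ln m/m}\}$.

Form $r=\lfloor m/2\rfloor$ pairs of actions. In each pair, one action fails exactly in odd periods and the other exactly in even periods. An unpaired action always fails. The best long-run failure rate is $1/2$.

The two-period transition matrix is positive, so $p_t$ approaches a unique cycle. By symmetry, in this cycle each paired action that is about to fail has some share $a$, and its partner has some share $b$. If $\rho$ is the inflow per action, then $b=(1-\theta)a+\rho$ and $a=b+\rho$. Thus $b=(1-\theta/2)a$. An unpaired action has share $\rho/\theta=a/2$. In particular $1/m\le a\le2/m$.

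Let $Y$ be the winner's lead over its partner, with $Y=\infty$ if the unpaired action wins. Exchanging the counts within the winning pair, along with the identity of the winner, shows that given $Y$ the odds that the winner fails are $(a/b)^Y\ge e^{\theta Y/2}$. So long-run regret is at least $\frac12E\tanh(\theta Y/4)$. It remains to show that $Y\ge c'\sqrt{n\ln m/m}$ with probability at least $1/2$, for a universal $c'>0$.

Suppose first that $m\ge m_0$, a large universal constant. Put $\mu=na$ and $g=\frac13\sqrt{\mu\ln m}$. We use two published inequalities.

- Slud (1977): if $B$ is binomial $(n,a)$ with $a\le1/4$, and $s$ is an integer in $[na,n]$, then $\Pr(B\ge s)\ge\Pr\big(Z\ge(s-na)/\sqrt{na(1-a)}\big)$, where $Z$ is standard normal.
- Mallows (1968): multinomial counts satisfy $\Pr(X_k\le s_k\text{ for all }k)\le\prod_k\Pr(X_k\le s_k)$.

By the first, each of the $r$ actions with share $a$ gets at least $\mu+2g$ votes with probability at least $\Pr(Z\ge\sqrt{\ln m})\ge m^{-2/3}$. By the second, $\Pr(M<\mu+2g)\le(1-m^{-2/3})^r\le1/4$.

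Given that a particular paired action wins, the counts of the $r$ actions of the opposite phase are exchangeable. So, by Chebyshev's inequality, the probability that the winner has a partner with at least $\mu+g$ votes is at most
$$\frac1r\sum_k\Pr(X_k\ge\mu+g)\le\frac{m\mu}{rg^2}\le\frac{27}{\ln m}\le\frac14.$$
Thus $\Pr(Y\ge g)\ge1/2$.

Now suppose $m<m_0$. The difference of the counts in a pair is a sum of $n$ independent, identically distributed variables in $\{-1,0,1\}$, each with variance at least $2b\ge1/m_0$. By the Berry–Esseen theorem, it lies within $c'\sqrt n$ of zero with probability $O(c'+n^{-1/2})$. Since $n\ge\varepsilon^{-2}$, for small $c'$ and $\varepsilon$ all pairs differ by more than $c'\sqrt n$ with probability at least $1/2$. QED.

**Proof of Proposition 3**

**Lemma 4:** Let $B:V\to V$ be linear. Suppose that $(Bv)_j=(Bv)_k$ whenever $j\ne k$ and $v_j=v_k>v_l$ for all $l\notin\{j,k\}$. Then $B$ is a multiple of the identity.

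*Proof.* If $m=2$ then $V$ is a line. If $m\ge3$, the vectors described form a nonempty open subset of the hyperplane $\{v\in V:v_j=v_k\}$, so $B$ maps each such hyperplane into itself. The line through $e_l-\mathbf 1/m$ is an intersection of these hyperplanes, so each $e_l-\mathbf 1/m$ is an eigenvector. These $m$ vectors sum to zero and any $m-1$ of them form a basis of $V$. Hence their eigenvalues agree. QED.

*Sufficiency.* Under (1) an agent satisfices with $f_{k,t}=1-\kappa Eu(\pi_{k,t})$, so regret in utility is $1/\kappa$ times regret in failures.

For (i), take $\theta<1$. If some $f_k$ is zero, every agent is eventually absorbed in an optimal action. Otherwise $p_t$ converges to $p$ with $p_k\propto1/f_k$. If $j$ is optimal and $f_k\ge f_j+\delta$, then $p_j-p_k\ge\delta/m$, and by Chebyshev's inequality $k$ wins with probability at most $m^2/(n\delta^2)$. So long-run regret in failures is at most $\delta+m^3/(n\delta^2)$, for every $\delta>0$ and every stationary environment.

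For (ii), let the off-diagonal entries of $Q$ equal $q$. The rule is then blind search with search probability $mq\theta$. Take $\theta=1/n$ and apply Proposition 2(i).

*Necessity in (i).* Put $A^z=I-(P^z)^\top$. Consider stationary environments whose lotteries $\mu_1,\dots,\mu_m$ have full support, and write $\mu(z)$ for the vector $(\mu_k(z))_k$. For $\theta<1$, $p_t$ converges to the unique probability vector $p$ with
$$\sum_zA^z(\mu(z)\circ p)=0.$$
This vector does not depend on $\theta$ and is continuous in the lotteries. By the law of large numbers, collective optimality implies:

$(*)$ If $j$ is the unique best action, then $p_j\ge p_k$ for all $k$.

If all actions have the same lottery, a small perturbation makes any one of them uniquely best. So by $(*)$ and continuity, $p$ is uniform. This holds for every common lottery with full support, and therefore $A^z\mathbf 1=0$ for every $z$. Thus each $P^z$ is doubly stochastic, and the average $\bar A$ of the $A^z$ is invertible on $V$.

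Fix $z,z'$ with $u(z)>u(z')$, and fix $v\in V$. Starting from the uniform lottery, shift probability $\delta v_k$ from $z'$ to $z$ in the lottery of action $k$. Then $\bar Ap=\delta(A^{z'}-A^z)(v\circ p)$, so
$$p=\frac{\mathbf 1+\delta Bv}{m}+o(\delta),\qquad B=\bar A^{-1}(A^{z'}-A^z).$$
By $(*)$, if $j$ is the unique largest coordinate of $v$, it is a largest coordinate of $Bv$. By continuity this extends to every largest coordinate of $v$. Lemma 4 now shows that $A^{z'}-A^z$ is a multiple of $\bar A$.

Two payoffs of equal utility can each be compared with a third, so all differences $A^{z'}-A^z$ are multiples of $\bar A$. Hence $A^z=\lambda(z)\bar A$ for a function $\lambda$ with average one. The signs of the off-diagonal entries force $\lambda\ge0$. It follows that $p_k\propto1/E_{\mu_k}\lambda$.

Now perturb one action's uniform lottery in a direction $\nu$ with $\sum_z\nu(z)=0$. By $(*)$, $\nu\cdot u>0$ implies $\nu\cdot\lambda\le0$. Thus $\lambda=\lambda_0-\lambda_1u$ with $\lambda_1\ge0$. If $\lambda_1=0$, the plurality choice is always uniform, which is not collectively optimal. So $0<\lambda_1\le\lambda_0$, and (1) holds with $\kappa=\lambda_1/\lambda_0$ and $Q=P^{z_0}$, where $u(z_0)=0$.

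*Necessity in (ii).* By (i) the rule has the form (1), and lotteries can produce any failure probabilities in $[1-\kappa,1]$. Suppose the off-diagonal entries of $Q$ are not all equal. Then $G$ is not a multiple of the identity. By Lemma 4 there are $v\in V$ and $j\ne k$ such that $v_j=v_k$ exceeds all other coordinates of $v$ and $(Gv)_j<(Gv)_k$.

Apply Lemma 1 with $f^0=1-\kappa/2$ to the loop
$$0\ \to\ v/2+e_j-e_k\ \to\ v\ \to\ v/2+e_k-e_j\ \to\ 0,$$
traversed with period $\ell$. Except at $0$ and $v$, the vector $x(\tau)$ has a unique largest coordinate $k^*(\tau)$. It is $j$ on the way out and $k$ on the way back. Therefore
$$\int_0^\ell(G\dot x)_{k^*}\,d\tau=(Gv)_j-(Gv)_k<0.$$
Fix $\ell$ so small that $\int_0^\ell[(G\dot x)_{k^*}+f^0x_{k^*}]\,d\tau<0$. By (3), for a small fixed $\delta$ the average of $f_{k^*}(\tau)$ exceeds the average of $\frac1m\sum_lf_l(\tau)$ by some $\eta>0$.

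As $n\to\infty$ the plurality selects $k^*$ with probability tending to one, uniformly outside any neighborhood of the two tied phases. So along every sequence with $n\to\infty$ and $\theta\to0$, long-run regret in these environments is eventually at least $\eta/2$. QED.

**Proof of Proposition 4**

We may assume $\gamma\le1/100$. Let $p_t$ now be the empirical distribution of the members' actions. Let $E_t$ condition on the history and on the period-$t$ failure probabilities. By (A2), $E_tf_{\alpha_t,t}=w(p_t)\cdot f_t$.

Each coordinate of $p_{t+1}$ is an average of $N$ conditionally independent indicators, and $E_tp_{t+1}=p_t^+$ by the definition of $f_t$. Hence $E_t\|p_{t+1}-p_t^+\|_1\le m/\sqrt N$. Since $\Psi_j$ is Lipschitz, Lemma 3 gives, for all sufficiently large $N$,
$$w(p_t)\cdot f_t-f_{j,t}\le261\gamma+\Psi_j(p_t)-E_t\Psi_j(p_{t+1}). \tag{12}$$
Both $f_{\alpha_t,t}-E_tf_{\alpha_t,t}$ and $\Psi_j(p_{t+1})-E_t\Psi_j(p_{t+1})$ are bounded martingale differences, so their time averages tend to zero with probability one. Averaging (12) over $t$ completes the proof. QED.

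**Proof of Proposition 5**

Take $J\ge3/\eta$. Choose $n$ so large that $261\gamma\le\eta/3$ when $\theta=\theta_1=1/n$. Put $\theta_{d+1}=\eta\theta_d/(12mn)$, and take $N$ so large that (12) holds for every division. All divisions face the same failure probabilities $f_{k,t}=1-u_i(k,\alpha_{-i,t})$, and (A2) holds because moves are simultaneous.

Let $p^d_t$ be the distribution of actions in division $d$, let $\Psi^d_j$ be its functions from Lemma 3, and put $w^d_t=w(p^d_t)$. Fix a map $\sigma$, and write $\sigma w$ for the image of a distribution $w$ under $\sigma$.

Fix $d<J$ and put $v_t=\sigma w_t^{d+1}$. Coupling the $n$ votes shows that $\|w(p)-w(p')\|_1\le n\|p-p'\|_1$. Each member of division $d+1$ moves with probability at most $\theta_{d+1}$, so
$$E_t\|v_{t+1}-v_t\|_1\le2n\theta_{d+1}.$$
Let $Y_t=\sum_jv_{j,t}\Psi_j^d(p_t^d)$. Average (12) for division $d$ over $j$ with weights $v_{j,t}$, and use $0\le\Psi^d_j\le2m/\theta_d$. This gives
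$$(w_t^d-v_t)\cdot f_t\le\frac\eta3+Y_t-E_tY_{t+1}+\frac{4mn\theta_{d+1}}{\theta_d}=\frac{2\eta}3+Y_t-E_tY_{t+1}.$$
As in the previous proof, the time average of the left side has limit superior at most $2\eta/3$ with probability one.

The deciding division is uniform, so the conditional expected gain from applying $\sigma$ in period $t$ is
$$\frac1J\sum_{d=1}^J(w_t^d-\sigma w_t^d)\cdot f_t=\frac1J\sum_{d<J}(w_t^d-\sigma w_t^{d+1})\cdot f_t+\frac1J(w_t^J-\sigma w_t^1)\cdot f_t .$$
The last term is at most $1/J\le\eta/3$. The realized gain differs from its conditional expectation by a bounded martingale difference, and there are finitely many maps $\sigma$. This proves the first claim.

If it holds for every player, then at every limit point of the empirical distribution no player gains more than $\eta$ from any map $\sigma$. That is the definition of an $\eta$-correlated equilibrium. QED.

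## References

Bendor, Jonathan, Sunil Kumar, and David Siegel. 2009. "Satisficing: A 'Pretty Good' Heuristic." *The B.E. Journal of Theoretical Economics*, 9(1), Article 9.

Börgers, Tilman, Antonio Morales, and Rajiv Sarin. 2004. "Expedient and Monotone Learning Rules." *Econometrica*, 72, 383-405.

Celis, L. Elisa, Peter Krafft, and Nisheeth Vishnoi. 2017. "A Distributed Learning Dynamics in Social Groups." *ACM Symposium on Principles of Distributed Computing*. arXiv:1705.03414.

Cesa-Bianchi, Nicolò, and Gábor Lugosi. 2006. *Prediction, Learning, and Games*. Cambridge: Cambridge University Press.

Condorcet, Marquis de. 1785. *Essai sur l'application de l'analyse à la probabilité des décisions rendues à la pluralité des voix*. Paris.

Dagan, Yuval, Constantinos Daskalakis, Maxwell Fishelson, and Noah Golowich. 2024. "From External to Swap Regret 2.0: An Efficient Reduction for Large Action Spaces." *ACM Symposium on Theory of Computing*.

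Devroye, Luc, Gábor Lugosi, and Gergely Neu. 2013. "Prediction by Random-Walk Perturbation." *Conference on Learning Theory*.

Gigerenzer, Gerd. 2001. "The Adaptive Toolbox." In G. Gigerenzer and R. Selten (eds.), *Bounded Rationality: The Adaptive Toolbox*. Cambridge: MIT Press.

Hannan, James. 1957. "Approximation to Bayes Risk in Repeated Play." *Contributions to the Theory of Games*, 3, 97-139.

Hart, Sergiu, and Andreu Mas-Colell. 2000. "A Simple Adaptive Procedure Leading to Correlated Equilibrium." *Econometrica*, 68, 1127-50.

Herbster, Mark, and Manfred Warmuth. 1998. "Tracking the Best Expert." *Machine Learning*, 32, 151-78.

Lazarsfeld, John, and Dan Alistarh. 2023. "Simple Opinion Dynamics for No-Regret Learning." arXiv:2306.08670.

List, Christian, and Robert Goodin. 2001. "Epistemic Democracy: Generalizing the Condorcet Jury Theorem." *Journal of Political Philosophy*, 9, 277-306.

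Mallows, Colin. 1968. "An Inequality Involving Multinomial Probabilities." *Biometrika*, 55, 422-24.

Peng, Binghui, and Aviad Rubinstein. 2024. "Fast Swap Regret Minimization and Applications to Approximate Correlated Equilibria." *ACM Symposium on Theory of Computing*.

Schlag, Karl. 1998. "Why Imitate, and If So, How?" *Journal of Economic Theory*, 78, 130-56.

Simon, Herbert. 1947. *Administrative Behavior*. New York: Macmillan.

Simon, Herbert. 1955. "A Behavioral Model of Rational Choice." *Quarterly Journal of Economics*, 69, 99-118.

Slud, Eric. 1977. "Distribution Inequalities for the Binomial Law." *Annals of Probability*, 5, 404-12.

Smallwood, Dennis, and John Conlisk. 1979. "Product Quality in Markets Where Consumers Are Imperfectly Informed." *Quarterly Journal of Economics*, 93, 1-23.
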